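# A Sweet Spot for Public-Private Learning under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Private learning algorithms often start from a model fitted to public data from a different distribution. For Gaussian mean estimation and linear regression, Setlur, Thaker and Ullman showed that such data is useless once the shift exceeds the target error. We show how far this conclusion extends. It holds, up to logarithmic factors, whenever the parameter lies in a known bounded star-shaped set, which covers convex, sparse and low-rank constraints. It fails for general constraint sets. In the same Gaussian models, public data that is far too shifted to be accurate can reduce the private sample complexity by a polynomial factor. For mean estimation over families of bounded distributions in $\mathbb R^d$ the separation is as large as possible, up to logarithms: one shifted public sample can reduce the private sample complexity from $\tilde\Theta(\sqrt d/\varepsilon)$ to $O(\log(1/\delta)/\varepsilon)$.

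## 1 Introduction

Differential privacy [DMNS06] limits what an algorithm reveals about any one record. In the *public-private* setting the algorithm also has a second dataset that needs no protection. A basic question is whether the two datasets together can solve a problem that neither solves alone.

Public data is known to help when it supplies something that is expensive to learn privately, such as a subspace or a cover of a hypothesis class. Sometimes, though, all it offers is a *warm start*: an estimate of the target parameter that is too crude to use.

The closest work to ours is that of Setlur, Thaker and Ullman [STU25]. They take $n$ private samples from $N(\mu_P,I_d)$ and $m$ public samples from $N(\mu_Q,I_d)$, where $\|\mu_P-\mu_Q\|_2\le\tau$, and seek $\mu_P$ to error $\alpha$. They raise the possibility of a "sweet spot", in which the shift defeats the public data, privacy defeats the private data, and the combination succeeds. They rule it out for mean estimation and for linear regression, showing that public data is worthless when $\tau\gtrsim\alpha$.

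### 1.1 Contributions

We ask whether this is a general law. As in [STU25], shift and error are measured in the same Euclidean norm, and the direction of the shift is arbitrary.

***Star-Shaped Constraints.*** Suppose $\mu_P$ lies in a known set $\Theta$. For the usual structural constraints there is still no sweet spot.

**Theorem 1.1** (Informal; star-shaped sets). *Let $\Theta$ be bounded and star-shaped, and let $\tau\ge6\alpha$. If $n$ private samples and unlimited public data give error $\alpha$, then $n$ times a polylogarithmic factor private samples alone give error $3\alpha$.*

***General Constraints.*** Our first main result shows that the hypothesis on $\Theta$ cannot be dropped.

**Theorem 1.2** (Informal; a Gaussian sweet spot). *Let $\alpha=2\sqrt d$, and let $\tau/\alpha$ be any large constant. There is a connected set $\Theta\subset\mathbb R^d$ such that:*

1. *Public data alone gives error $\Omega(\tau)$.*
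2. *Private data alone requires $\Omega(d^{1/8}/\varepsilon)$ samples, although one sample suffices without privacy.*
3. *One public sample and $\tilde O(1/\varepsilon)$ private samples suffice.*

The gain rises to $d^{1/5}$ for small $\varepsilon$. It can also be kept polynomial when $\tau/\alpha$ is a small power of $d$.

***The Largest Possible Gain.*** For distributions whose support has diameter $\alpha$, $\tilde O(\sqrt d/\varepsilon)$ private samples always suffice [TCKMS22]. Our second main result shows that a warm start can remove this entire dependence on $d$.

**Theorem 1.3** (Informal; an optimal separation). *There is a family of such distributions for which public data alone fails, private data alone requires $\tilde\Omega(\sqrt d/\varepsilon)$ samples, and one shifted public sample with $O(\log(1/\delta)/\varepsilon)$ private samples suffices.*

***Linear Regression.*** Theorem 1.1 and the $d^{1/5}$ separation also hold for Gaussian linear regression with parameter shift.

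***Proof Techniques.*** Our parameter spaces look locally like trees or hyperbolic space. Small regions have large boundaries, and this gives a fingerprinting lower bound. The obstruction disappears once a root is fixed in a region containing the parameter. The public data serves only to fix the region and its root.

### 1.2 Related Work

***Public-private estimation.*** Lower bounds without shift appear in [BCM+20, UMB+24]. Public data can provide covers [ABM19], or the range bounds needed for pure and concentrated privacy [BKS22]. Knowing the covariance can also be worth a polynomial factor [GLS+26].

The closest separation is due to Ganesh et al. [GHN+23]. They design a non-convex loss on two blocks of parameters, where public data estimates one block accurately and private data estimates the other. In our setting the shift may fall on any block. Theorem 4.1, which holds in every norm, shows that concatenating convex mean estimation problems cannot then give a separation.

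Privacy on manifolds is studied in [RBS21, CJMH26], and the latter uses a public anchor point in hyperbolic space. We know of no earlier polynomial separation under approximate privacy that comes from a warm start alone.

***Fingerprinting and stability.*** Fingerprinting bounds were developed in [BUV14, DSSUV15], and Lemma 3.1 is a form of the score attack [CWZ23]. Iterative refinement, used in Theorem 4.1, is familiar from [BDKU20]. Lemma A.1 follows [KL23, LRSS25]. Lemma A.2 uses the coupling of [AS19], and correlated sampling was used for privacy in [GKM21].

***Geometry.*** The contrast between trees and graphs of large girth comes from work on property A [Wil11]. Our graph is a low-dimensional variant of the homology covers of [AGŠ12]. The partitions of trees and of hyperbolic space are standard [KPR93, KL06].

## 2 Technical Overview

***Warm Starts.*** Shifted Gaussian public data yields a point within $O(\tau)$ of $\mu_P$, and can be simulated from a point within $\tau$. So we must compare estimation on $\Theta$ with estimation on a small part of it. A star-shaped set contains scaled-down copies of itself, so a local algorithm can be applied at every scale.

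***One Graph.*** Suppose the mean lies on a cubic graph, drawn so that every small Euclidean ball induces a forest. A forest in a cubic graph has more outgoing edges than vertices. Any estimator, even a coarse one, must therefore change its answer across a constant fraction of the edges.

A *rooted* tree is different. Cutting it at every $\ell$-th level, with a random offset, leaves pieces of diameter $O(\ell)$ and cuts each edge with probability $1/\ell$. A warm start selects a ball, and hence a forest that we can root. A private sample could also select a ball, but the output would then depend heavily on that sample.

***Many Graphs (Thm 1.2).*** On a product of $k$ graphs, fingerprinting makes the cost of these changes grow as $\sqrt k$. With roots, we only need to release $k$ noisy depths, each to precision $\ell$, and the cost falls to $\sqrt k/\ell$.

***Hyperbolic Space (Thm 1.3).*** A product of trees has $k$ separate depths. Hyperbolic $k$-space expands at rate $k-1$ but has only one depth, so its local problem is dimension-free. The main work is to place a closed hyperbolic $k$-manifold suitably in $\tilde O(k)$ Euclidean dimensions.

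## 3 Preliminaries

An algorithm $M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[M(X)\in E]\le e^\varepsilon\Pr[M(X')\in E]+\delta$ for all events $E$ and all datasets $X,X'$ that differ in one record. A public-private algorithm must satisfy this in the private records, for every value of the public ones. An algorithm *has error $\alpha$* if, on every allowed instance, its output is within $\alpha$ of the private parameter with probability at least $0.9$.

We assume $0<\varepsilon\le1$ and, as in [STU25], $0<\delta\le\varepsilon^2/d$. Norms are Euclidean, and $C$ denotes a large absolute constant that may change between uses. The notation $\tilde O$ hides polylogarithmic factors in $d,1/\alpha,1/\varepsilon,1/\delta$.

Our lower bounds use the following lemma, proved in Appendix A.

**Lemma 3.1.** *Let $X_1,\dots,X_n$ be i.i.d., and let $\zeta(X_i)\in\mathbb R^k$ have mean zero and covariance at most $\nu^2I$, where $k\le d$. Let $M$ be $(\varepsilon,\delta)$-DP and put $Z=\mathbb E[\sum_i\zeta(X_i)\mid M(X)]$. Then $(\mathbb E\|Z\|^2)^{1/2}\le4\nu n\varepsilon$.*

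In each of our models, if $\zeta$ is the score for a parameter $\theta$, differentiating under the integral gives
$$\nabla_\theta\,\mathbb E_\theta[f(M)]=\mathbb E_\theta[f(M)Z]\qquad\text{for bounded }f.\tag{1}$$

## 4 Public-Private Mean Estimation under Distribution Shift

### 4.1 Lower Bounds for Star-Shaped Sets

In the *Gaussian problem over $\Theta$*, private samples come from $N(\mu_P,I_d)$ with $\mu_P\in\Theta$. Public samples come from $N(\mu_Q,I_d)$ with $\|\mu_P-\mu_Q\|\le\tau$. We call $\Theta$ *star-shaped* if, after a translation, $t\Theta\subseteq\Theta$ for all $t\in[0,1]$.

**Theorem 4.1.** *Let $\Theta$ be star-shaped and lie within distance $D$ of its center, where $D\ge\tau\ge6\alpha$. Put $J=\lceil\log(D/3\alpha)/\log(\tau/3\alpha)\rceil$. Suppose an $(\varepsilon,\delta)$-DP algorithm has error $\alpha$ with $n$ private samples and any number of public samples. Then some $(\varepsilon,\delta)$-DP algorithm has error $3\alpha$ with $O(nJ\log 2J)$ private samples and no public samples.*

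*Proof.* Translate the center to $0$ and let $q=\tau/3\alpha$. Suppose we know a point $\mu_0$ with $\|\mu_0-\mu_P\|\le\lambda\tau$, where $\lambda\ge1$. Replace each private sample $X$ by $X/\lambda+N(0,(1-\lambda^{-2})I)$, which has law $N(\mu_P/\lambda,I)$. Simulate public samples from $N(\mu_0/\lambda,I)$. This is an allowed instance, so $\lambda$ times the algorithm's output has error $\lambda\alpha$.

Repeat this $O(\log2J)$ times, and select an output within $2\lambda\alpha$ of a majority of the outputs. With probability $1-1/(10J)$, it is within $3\lambda\alpha=(\lambda/q)\tau$ of $\mu_P$. Starting from $\mu_0=0$, run this step for $\lambda=q^{J-1},\dots,q,1$. Every call uses fresh private samples, so the whole procedure is $(\varepsilon,\delta)$-DP. ∎

The proof works in any norm, provided that shift and error use the same one.

### 4.2 A Sweet Spot for Gaussian Data

**Theorem 4.2.** *Fix integers $\rho\ge6$, $\ell\ge1$ and $k\ge\ell^2$. Let $\alpha>0$ and $\tau=\rho\alpha$. There is a compact connected $\Theta\subset\mathbb R^d$, with $d=Ck\rho^2\ell^3$, whose Gaussian problem satisfies the following.*

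1. *No algorithm using only public samples has error less than $\tau/2$.*
2. *Every $(\varepsilon,\delta)$-DP algorithm without public samples needs $n\ge k/(7\alpha\varepsilon)$, even for error $\ell\tau$.*
3. *Some $(\varepsilon,\delta)$-DP algorithm has error $\alpha$ with $m=\lceil100d/\tau^2\rceil$ and*
$$n=\tilde O\left(\frac d{\alpha^2}+\frac{k}{\ell\,\alpha\varepsilon}+\frac1\varepsilon\right).$$

For constant $\rho$, two choices of parameters give these private sample sizes.

| Parameters | Without privacy | Private data alone | With shifted public data |
|---|---|---|---|
| $k=\rho^2\ell^5$, $\alpha=2\sqrt d$ | $1$ | $\Omega(d^{1/8}/\varepsilon)$ | $\tilde O(1/\varepsilon)$ |
| $k=\ell^2$, $\alpha$ constant, $\varepsilon=d^{-4/5}$ | $O(d)$ | $\Omega(d^{6/5})$ | $\tilde O(d)$ |

Taking $\rho=\ell$ in the first row makes both the gain and $\tau/\alpha$ of order $d^{1/12}$, up to logarithms.

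*Proof Sketch.* The set $\Theta$ is a product of $k$ embedded graphs. For part 2, an accurate output identifies a forest in most blocks. Orienting these forests gives a test statistic whose mean is $\Omega(k)$, and Lemma 3.1 bounds that mean from above. For part 3, we couple the noise added to the depths so that the estimate survives the deletion of any $\tilde O(1/\varepsilon)$ records. Such an estimate can be released privately. Appendix B has the full proof.

### 4.3 An Optimal Separation for Bounded Distributions

Call a distribution *$\alpha$-bounded* if its support has diameter at most $\alpha$. Without privacy, one sample estimates its mean to error $\alpha$. We now let $P$ range over a known family of such distributions. The public distribution $Q$ is any $\alpha$-bounded distribution with $\|\mu_P-\mu_Q\|\le\tau$.

**Theorem 4.3.** *Let $k\ge3$, $\rho\ge6$, $\alpha>0$ and $\tau=\rho\alpha$. There is a family of $\alpha$-bounded distributions on $\mathbb R^d$, with $d=O(k\rho^4\log^2k)$, that satisfies the following.*

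1. *No algorithm using only public samples has error less than $\tau/4$.*
2. *Every $(\varepsilon,\delta)$-DP algorithm without public samples needs $n=\Omega(\sqrt k/\varepsilon)$, even for error $\tau$.*
3. *Some $(\varepsilon,\delta)$-DP algorithm has error $\alpha$ with $m=1$ and $n=O(\log(1/\delta)/\varepsilon)$.*

For constant $\rho$, part 2 reads $n=\Omega(\sqrt d/(\varepsilon\log d))$. This is optimal up to logarithms. Indeed, the average of $n$ points of diameter $\alpha$ can be released with error $\tilde O(\alpha\sqrt d/\varepsilon n)$ once $n$ exceeds $\tilde O(1/\varepsilon)$ [TCKMS22].

*Proof Sketch.* Each distribution is a small bump on an embedded closed hyperbolic manifold. Part 2 combines Lemma 3.1 with hyperbolic isoperimetry. In part 3, the public sample selects a region that lifts to hyperbolic space, where a random partition usually puts the whole bump in one cell. Appendix C has the full proof.

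## 5 Public-Private Linear Regression

A private sample is now $(x,y)$ with $x\sim N(0,I_d)$ and $y=\langle x,\beta_P\rangle+N(0,1)$, where $\beta_P\in\Theta$. Public samples follow the same model with a parameter $\beta_Q$ satisfying $\|\beta_P-\beta_Q\|\le\tau$.

**Theorem 5.1.** *Theorem 4.1 holds for linear regression. If $\tau\le1/2$, so does Theorem 4.2, with the same $\Theta$ and with $m=O(d/\tau^2)$.*

*Proof Sketch.* Only the algorithm needs a new idea. Exponentially tilting by the residual shifts the mean of $x$ and leaves its covariance unchanged. Rejection sampling therefore turns regression into mean estimation. Appendix D has the full proof.

## 6 Discussion and Limitations

The large-shift lower bounds of [STU25] depend on the geometry of the parameter space. Gaussian noise and matching norms do not suffice for them. In our examples public data helps by supplying a reference point that does not depend on any private record.

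Our sets are designed for the purpose, and our algorithms are not efficient. We also do not determine the largest gain for Gaussian data. At $\alpha=2\sqrt d$ its exponent lies between $1/8$ and $1/2$.

## Appendix A: Useful Lemmas

*Proof of Lemma 3.1.* Fix $i$. Let $\mathsf P$ be the law of the output, and let $\mathsf P_x$ be its law given $X_i=x$. By privacy, the positive parts of $\mathsf P_x-e^\varepsilon\mathsf P$ and $\mathsf P-e^\varepsilon\mathsf P_x$ have mass at most $\delta$. They are dominated by $\mathsf P_x$ and $\mathsf P$ respectively. Applying Cauchy–Schwarz to the positive and negative parts of a function $f$ gives
$$\mathsf P_xf-\mathsf Pf\le2\varepsilon\,\mathsf P|f|+\sqrt{\delta\,\mathsf P_xf^2}+\sqrt{\delta\,\mathsf Pf^2}.$$

Take $f=\langle Z,\zeta(x)\rangle$ and average over $x$. With $B^2=\mathbb E\|Z\|^2$, we have
$$\mathbb E_x\mathsf Pf=0,\qquad\mathbb E_x\mathsf Pf^2\le\nu^2B^2,\qquad\mathbb E_x\sqrt{\mathsf P_xf^2}\le\nu\sqrt k\,B.$$
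Hence $\mathbb E\langle Z,\zeta(X_i)\rangle\le4\varepsilon\nu B$. Summing over $i$ gives $B^2\le4n\varepsilon\nu B$. ∎

Put $\kappa_0=\lceil\frac2\varepsilon\log\frac{100}\delta\rceil$ and $\kappa=2\kappa_0+1$.

**Lemma A.1.** *Let $n\ge2\kappa$, and let $f$ be any function of $n-\kappa$ records. There is an $(\varepsilon,\delta)$-DP algorithm that outputs $z$ with probability at least $0.99$ whenever $f$ equals $z$ on all subsets of the data of size $n-\kappa$.*

*Proof.* Call $I\subseteq[n]$ *unanimous* if $|I|\ge n-\kappa$ and $f$ is constant on its subsets of size $n-\kappa$. Let $u(X)$ be the least value of $n-|I|$ over unanimous sets. Removing the differing index shows that $u$ has sensitivity $1$. If $u(X)\le\kappa_0$ and $u(X)+\mathrm{Lap}(1/\varepsilon)\le\kappa_0/2$, output the value of a largest unanimous set. Otherwise output a default.

Let $X,X'$ be neighbors. If both have $u\le\kappa_0$, their largest unanimous sets share at least $n-\kappa$ unchanged records, so the two values agree. Privacy then follows from the Laplace mechanism. Otherwise both have $u\ge\kappa_0$, and both give the default with probability at least $1-\delta$. Finally, if $u=0$, the test passes with probability at least $0.99$. ∎

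For finite $A\subset\mathbb R^k$, let $w(A)=\mathbb E\max_{a\in A}\langle g,a\rangle$ with $g\sim N(0,I)$. Considering two points of $A$ shows that $\operatorname{diam}A\le\sqrt{2\pi}\,w(A)$.

**Lemma A.2.** *For each $\eta>0$ there is a random map $W:\mathbb R^k\to\mathbb R^k$ with $W(a)\sim N(a,\eta^2I)$ for every $a$. For every finite $A$ with $w(A)\le\eta/400$, it is constant on $A$ with probability at least $0.99$.*

*Proof.* Rescale so that $\eta=1$, and let $p_a$ be the density of $N(a,I)$. Let points arrive in $\mathbb R^k\times\mathbb R_+$ as a Poisson process in time with Lebesgue intensity. Let $W(a)$ be the $\mathbb R^k$-coordinate of the first point under the graph of $p_a$. The map is constant on $A$ if the first point under $\max_Ap_a$ lies under $\min_Ap_a$. This has probability $\int\min_Ap_a/\int\max_Ap_a$.

Translate so that $0\in A$, and write $w=w(A)$ and $D=\operatorname{diam}A$. We have $p_a(g)/p_0(g)=e^{\langle g,a\rangle-\|a\|^2/2}$. Jensen's inequality gives $\int\min_Ap_a\ge e^{-w-D^2/2}$. Gaussian concentration for the $D$-Lipschitz function $\max_A\langle g,a\rangle$ gives $\int\max_Ap_a\le e^{w+D^2/2}$. The ratio is at least $e^{-2w-2\pi w^2}\ge0.99$. ∎

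## Appendix B: Proofs for Gaussian Mean Estimation

We prove Theorem 4.2. Set
$$T=(360\rho)^2\ell^3,\qquad s=\frac{\alpha}{6\sqrt k},\qquad r=\frac s3\sqrt{T/\ell}=120\rho\ell s.$$

### B.1 The constraint set

**Lemma B.1.** *There are a connected cubic graph $(V,E)$ with $|V|\le2^{CT}$ and a map $\sigma:V\to\{0,1\}^b$ with $b\le CT$ such that:*

- *the labels of adjacent vertices differ in one coordinate;*
- *the labels of the ends of any non-backtracking walk of length $T$ differ in at least $T/2$ coordinates.*

*Proof.* By [ES63] there is a cubic graph $G_0$ of girth greater than $T$ with $2^{O(T)}$ vertices. Color its edges independently and uniformly from $[b]$.

A non-backtracking walk of length $T$ has distinct edges. The probability that at least $T/4$ of them repeat an earlier color is at most $2^T(T/b)^{T/4}$. There are $2^{O(T)}$ such walks, so for $b=CT$ some coloring avoids all these events. Every such walk then has at least $T/2$ colors that occur exactly once.

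On $V(G_0)\times\{0,1\}^b$, join $(u,\sigma)$ to $(v,\sigma\oplus e_c)$ whenever $uv$ is an edge of color $c$. Take a connected component. ∎

Let $\Gamma$ be this graph, with each edge viewed as an interval of length one. Choose unit vectors $w_v\in\mathbb R^{CT}$ with $|\langle w_u,w_v\rangle|\le0.01$ for $u\ne v$; random vectors work. Define
$$F(v)=s\,\big(w_v,\ \sigma(v)/\sqrt\ell\big)$$
and extend $F$ linearly along edges. It has three properties.

- **(F1)** Each edge has Euclidean length at most $2s\le r/2$.
- **(F2)** Points at distance $L$ in $\Gamma$ have images within $s(2+\sqrt{L/\ell})$. This holds because $\|\sigma(p)-\sigma(q)\|_2^2\le\|\sigma(p)-\sigma(q)\|_1\le L$.
- **(F3)** For every $z$, the set $U_z=\{v\in V:\|F(v)-z\|\le r\}$ induces a forest. Otherwise, walking $T$ steps around a cycle would give two images at distance at least $s\sqrt{T/(2\ell)}>2r$.

Root each tree of $U_z$ at its first vertex in a fixed ordering of $V$.

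Let $\Theta=F(\Gamma)^k$, and write $x^{(j)}$ for the $j$-th block of a vector $x$. The set $\Theta$ is connected and has diameter greater than $\tau$, so it contains two points at distance exactly $\tau$. If $\mu_Q$ is one of them, either can be $\mu_P$. This proves part 1.

### B.2 Lower bound

For each $z$ we define a weight $c_z(v,e)$ for every vertex $v$ and incident edge $e$. If $v$ is a non-root vertex of $U_z$, the edge to its parent gets weight $2$ and its other two edges get weight $-1$. All other weights are zero. Thus
$$\sum_{e\ni v}c_z(v,e)=0\qquad\text{for all }v,z.\tag2$$
For $e=uv$, let $D_z(e)=c_z(u,e)+c_z(v,e)$. Then $D_z(e)\ge1$ if both ends lie in $U_z$, and $D_z(e)\ge-1$ always.

Draw $p_1,\dots,p_k$ independently and uniformly from $\Gamma$. Let $e_j$ be the edge containing $p_j$, and set $\mu_P=(F(p_j))_j$. Suppose $M$ has error $\ell\tau=r\sqrt k/20$. When it succeeds, at most $k/100$ blocks have error above $r/2$. By (F1), in every other block both ends of $e_j$ lie in $U_{M^{(j)}}$. Hence
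$$\sum_j\mathbb E\,D_{M^{(j)}}(e_j)\ge(0.89-0.11)k=0.78k.\tag3$$

Given $\mu_P$, let $\zeta_j(X)$ be the component of $X^{(j)}-\mu_P^{(j)}$ in the direction of the segment $F(e_j)$. The vector $\zeta$ has covariance $I_k$. Let $Z$ be as in Lemma 3.1.

Fix all blocks except the $j$-th, and put $g_{v,e}(p)=\mathbb E[c_{M^{(j)}}(v,e)\mid p_j=p]$. By (2), $\sum_{e\ni v}g_{v,e}(v)=0$. The conditional mean of $D_{M^{(j)}}(e_j)$ is therefore
$$\frac1{|E|}\sum_{e}\sum_{v\in e}\int_e\big(g_{v,e}(p)-g_{v,e}(v)\big)\,dp\ \le\ \frac1{|E|}\sum_e\sum_{v\in e}\int_e|g'_{v,e}(p)|\,dp.$$
By (1) and (F1), $|g'_{v,e}(p)|\le4s\,\mathbb E[\,|Z_j|\mid p_j=p]$ on $e$. So $\mathbb E\,D_{M^{(j)}}(e_j)\le8s\,\mathbb E|Z_j|$.

Summing over $j$, and using (3) and Lemma 3.1, gives $0.78k\le32s\sqrt k\,n\varepsilon$. Hence $n\ge k/(7\alpha\varepsilon)$, which is part 2.

### B.3 Upper bound

Let $\mu_0$ be the public sample mean. With probability $0.99$ we have $\|\mu_0-\mu_P\|\le2\tau$. Fix such a $\mu_0$, and let $U_j=U_{\mu_0^{(j)}}$.

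**Heights.** Fix a proper coloring of $V$ with the four colors $6,9,12,15$. Define
$$h_j(v)=\begin{cases}\operatorname{dist}(\operatorname{depth}(v)/\ell,\ 6\mathbb Z)\in[0,3]&\text{if }v\in U_j,\\ \text{the color of }v&\text{if }v\notin U_j,\end{cases}$$
and extend $h_j$ linearly along edges. Its slope is $1/\ell$ on edges of the forest, and lies between $3$ and $15$ on all other edges.

**Lemma B.2.** *For every $t$, each connected component of the slab $\{p\in\Gamma:|h_j(p)-t|\le1\}$ has diameter at most $12\ell+2$ in $\Gamma$.*

*Proof.* Only forest edges can lie entirely in the slab. So if a component has two or more vertices, they form a subtree. The interval $[t-1,t+1]$ misses $0$ or $3$, so the depths in this subtree miss a residue class modulo $6\ell$. Every vertex of the subtree is then within $6\ell$ of its top vertex. Partial edges add at most $2$ to the diameter. ∎

**Decoding.** For a block vector $x$, put
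$$a_v(x)=\langle x,(w_v,0)\rangle/s,\qquad\omega_v(x)=(a_v(x)-0.1)_+.$$
Suppose the support of $\omega(x)$ is nonempty and contained in an edge $uv$. Then let $\pi(x)$ be the point of that edge with barycentric weights proportional to $(\omega_u,\omega_v)$. Otherwise let $\pi(x)$ be a default point. For $x\in\mathbb R^d$, let $H(x)=(h_j(\pi(x^{(j)})))_{j\le k}$.

**Algorithm.** Draw $W$ from Lemma A.2 with $\eta=1/(C\sqrt{\log2k})$. For a set $S$ of $n-\kappa$ private records with mean $\bar X_S$, define $f(S)$ as follows.

1. Compute $t=W(H(\bar X_S))$.
2. In each block $j$, find the component of $\{|h_j-t_j|\le1\}$ that contains $\pi(\bar X_S^{(j)})$. If there is none, return a default.
3. Choose a point in each component by a rule that depends only on the component. Return the images of these points under $F$.

Apply Lemma A.1 to $f$. The result is $(\varepsilon,\delta)$-DP for every value of $\mu_0$ and $W$.

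**Accuracy.** Assume that
$$n\ge C\left(\kappa+\frac{T+\log k}{s^2}+\frac{\kappa\sqrt{k\log(2k)\log n}}{\ell s}\right).\tag4$$
Since $1/s=6\sqrt k/\alpha$, this is the sample size claimed in part 3. Write $\mu_P^{(j)}=F(p_j)$, with $p_j$ on an edge $u_jv_j$, and let $L_j$ be the slope of $h_j$ on that edge.

*Most slopes are small.* At most $(2\tau)^2/(r/2)^2=k/(25\ell^2)$ blocks of $\mu_0$ have error above $r/2$. In the other blocks $u_jv_j$ is a forest edge, by (F1). Hence
$$\sum_jL_j^2\le10k/\ell^2.\tag5$$

*Every subset decodes to the true edges.* Let $\bar X$ be the mean of all private records, and put $\Delta_S=\bar X_S-\bar X$. Each $\Delta_S$ is independent of $\bar X$. It is a centered spherical Gaussian with variance $\frac1{n-\kappa}-\frac1n\le2\kappa/n^2$.

Since $k\ge\ell^2$, condition (4) implies
$$ns^2\ge C(T+\log k),\qquad n^2s^2\ge C\kappa(T+\log k+\kappa\log n).$$
Take a union bound over $j,v$ for $\bar X$, and over $j,v,S$ for $\Delta_S$. With probability $0.99$,
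$$|a_v(\bar X_S^{(j)})-a_v(\mu_P^{(j)})|\le0.01\qquad\text{for all }j,v,S.$$
On this event only $\omega_{u_j}$ and $\omega_{v_j}$ can be nonzero in block $j$, and their sum exceeds $1/2$. So each $\pi(\bar X_S^{(j)})$ lies on $u_jv_j$. Moreover $H(\bar X_S)=H^*(\bar X_S)$, where
$$H_j^*(x)=h_j(u_j)+\big(h_j(v_j)-h_j(u_j)\big)\frac{\omega_{v_j}(x^{(j)})}{\max\{\omega_{u_j}(x^{(j)})+\omega_{v_j}(x^{(j)}),\ 1/2\}}.$$
The function $H_j^*$ depends only on block $j$ and is globally $(CL_j/s)$-Lipschitz.

*Every subset gets the same noisy heights.* Let $A=\{H^*(\bar X_S)\}_S$. Condition on $\bar X$ and on the Gaussian vector $g$ in the definition of $w(A)$. Each variable $\langle g,H^*(\bar X+\Delta_S)\rangle$ is a Lipschitz function of $\Delta_S$, with constant $\frac Cs(\sum_jg_j^2L_j^2)^{1/2}$. These variables have a common conditional mean. That mean is linear in $g$, so it averages to zero.

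Gaussian concentration, the maximal inequality for at most $n^\kappa$ subgaussian variables, and (5) now give
$$\mathbb E\,w(A)\le\frac Cs\cdot\frac{\sqrt{10k}}\ell\cdot\frac{\sqrt{2\kappa}}n\cdot\sqrt{2\kappa\log n}.$$
By (4) and Markov's inequality, $w(A)\le\eta/400$ with probability $0.99$.

In that case Lemma A.2 shows that $W$ takes a single value $t$ on $A$ with probability $0.99$. For a fixed $a_0\in A$, our choice of $\eta$ gives $\|W(a_0)-a_0\|_\infty\le1/2$ with probability $0.99$. Since $\operatorname{diam}A\le1/2$, we get $\|t-a\|_\infty\le1$ for all $a\in A$.

*Conclusion.* In block $j$, all the decoded points lie both on $u_jv_j$ and in the slab. This intersection is an interval, so they lie in one component. Thus $f$ is constant, and its value is released with probability $0.99$.

By Lemma B.2, the point chosen in block $j$ is within $12\ell+3$ of $p_j$ in $\Gamma$. By (F2), its Euclidean error is at most $s(2+\sqrt{15})<6s$. The total error is at most $6s\sqrt k=\alpha$, and the failure probabilities sum to at most $0.06$. ∎

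## Appendix C: Proofs for Bounded Distributions

We prove Theorem 4.3. Let $\mathbb H^k$ be hyperbolic space of curvature $-1$, and let $G$ be its group of orientation-preserving isometries. We use three known facts.

- **(H1)** For $k\ge3$ there is a torsion-free cocompact arithmetic lattice $\Lambda<G$ such that $\Lambda\backslash\mathbb H^k$ has positive first Betti number [Mil76]. Its commensurator $\Lambda^*$ is dense in $G$ [Bor66]. Here $\Lambda^*$ consists of those $\lambda$ for which $\Lambda\cap\lambda^{-1}\Lambda\lambda$ has finite index in both groups.
- **(H2)** A closed hyperbolic manifold has finite covers of arbitrarily large injectivity radius. This follows from residual finiteness of its fundamental group.
- **(H3)** Let $B$ have $d_1$ rows and independent $N(0,1/d_1)$ entries. For every bounded set $K$, by [Ver18, Theorem 9.1.1],
$$\mathbb E\sup_{v\in K}\big|\|Bv\|-\|v\|\big|\le Cd_1^{-1/2}\,\mathbb E\sup_{v\in K}|\langle g,v\rangle|.$$

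### C.1 The manifold

**Lemma C.1.** *Let $k\ge3$ and $R\ge2$. There are a closed hyperbolic $k$-manifold $\mathcal M$ of injectivity radius greater than $R$, a continuous injection $F:\mathcal M\to\mathbb R^d$ with $d=O(kR^2)$, and a set $\mathcal G\subseteq\mathcal M$ of normalized volume at least $0.9$, such that*
$$\sqrt t-3\le\|F(x)-F(z)\|\le3\sqrt t+2\tag6$$
*whenever $x\in\mathcal G$ and $t=\operatorname{dist}(x,z)\le R$.*

*Proof. Step 1: one coordinate with the right average behavior.* By (H1) and Hodge theory, there is a nonconstant harmonic function $u$ on $\mathbb H^k$ such that $u\circ\gamma-u$ is an integer constant for each $\gamma\in\Lambda$. Rescale $u$ so that $|\nabla u|^2$ has average $k$.

The average of $(u(gx)-u(gz))^2$ over $g\in\Lambda\backslash G$ depends only on $t=\operatorname{dist}(x,z)$. Call it $\psi(t)$. Since $u$ is harmonic, the Laplacian of this average in $z$ is $2k$. Hence
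$$\psi'(t)=2k\int_0^t\Big(\frac{\sinh a}{\sinh t}\Big)^{k-1}da.$$
Inserting the factor $\cosh a/\cosh t\le1$ gives $\psi'(t)\ge2\tanh t$. The bound $\sinh a/\sinh t\le\min(a/t,e^{a-t})$ gives $\psi'(t)\le\min(2t,4)$. So $2t-2\le\psi(t)\le\min(t^2,4t)$, and $\psi(t)\sim t^2$ at zero.

*Step 2: making the average hold everywhere.* Consider the operators $\mathsf Af(g)=\sum_ip_if(\lambda_ig)$, given by finite convex combinations with $\lambda_i\in\Lambda^*$, that map $C(\Lambda\backslash G)$ to itself. They form a convex semigroup. Every $\lambda\in\Lambda^*$ occurs in one of them, namely the average over the finitely many cosets in $\Lambda\backslash\Lambda\lambda\Lambda$. These operators commute with right translations. They therefore preserve the Haar integral, and they do not increase the sup norm, the $L^2$ norm or the modulus of continuity.

For continuous $f$, the uniform closure of $\{\mathsf Af\}$ is thus compact, convex and invariant. Its unique element $f^*$ of least $L^2$ norm is fixed by every $\mathsf A$. If $f^*$ is maximal at $g$, it is then maximal on the dense set $\Lambda^*g$, so it is constant. Hence $\mathsf Af$ can be made uniformly as close to $\int f$ as we like. Composing operators does this for finitely many functions at once, and a finite net extends it to any compact family.

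Fix a unit-speed geodesic $(x_t)$. The functions $(u(gx_0)-u(gx_t))^2/\psi(t)$, for $0<t\le R$, have integral $1$ and extend continuously to $t=0$. Choose $\mathsf A$ that maps all of them to functions with values in $[1/2,2]$. Set $\Phi(x)=(\sqrt{p_i}\,u(\lambda_ix))_i$. For all pairs at distance $t\le R$,
$$t-1\le\|\Phi(x)-\Phi(z)\|^2\le\min(2t^2,8t).$$
The increments of $\Phi$ are invariant under the finite-index subgroup $\Lambda_0=\Lambda\cap\bigcap_i\lambda_i^{-1}\Lambda\lambda_i$. The periods $\Phi\circ\gamma-\Phi$, for $\gamma\in\Lambda_0$, lie in a rectangular lattice.

*Step 3: reducing the dimension.* For $\xi\le1$, comparing volumes gives a $\xi$-net of a hyperbolic $R$-ball with at most $\exp(Ck(R+\log(1/\xi)))$ points. Let
$$K_x=\{\Phi(z)-\Phi(x):\operatorname{dist}(x,z)\le R\}.$$
This set has radius $O(\sqrt R)$, and $\Phi$ is $\sqrt2$-Lipschitz. Dudley's inequality therefore gives $\mathbb E\sup_{v\in K_x}|\langle g,v\rangle|=O(R\sqrt k)$.

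Take $d_1=CkR^2$ in (H3). By Markov's inequality and Fubini's theorem, there is a matrix $B$ that distorts all lengths in $K_x$ by at most $1$, for at least a $0.9$ fraction of $x\in\Lambda_0\backslash\mathbb H^k$.

*Step 4: closing up.* We make three changes, each of which alters the length of every increment over distance at most $R$ by at most $1/3$.

1. Perturb $B$ so that the periods of $B\Phi$ are rational with a common denominator.
2. Wrap each coordinate around a circle in $\mathbb R^2$ whose circumference is a large integer. The map is now invariant under a finite-index subgroup of $\Lambda_0$. By (H2), it is defined on a finite cover $\mathcal M$ of injectivity radius greater than $R$.
3. Append a small multiple of a Whitney embedding $\mathcal M\to\mathbb R^{2k}$, which makes the map injective.

Let $F$ be the resulting map, and let $\mathcal G$ be the preimage in $\mathcal M$ of the points from Step 3. ∎

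### C.2 The family

By rescaling the data, we may take $\alpha=C\sqrt{\log k}$. Apply Lemma C.1 with $R=25\tau^2$, so that $d=O(k\rho^4\log^2k)$.

For $x\in\mathcal M$, draw $z\in\mathcal M$ with density proportional to $\varphi^k$, where $\varphi=(2-\cosh t)_+$ and $t=\operatorname{dist}(x,z)$. Let $P_x$ be the law of $F(z)$. Our family is $\{P_x:x\in\mathcal G\}$. Since $t<2$ on the support, (6) shows that the support and the mean of each member lie within $7$ of $F(x)$. In particular, the members are $\alpha$-bounded.

For part 1, choose a uniform point of $\mathcal M$ and move distance $(0.6\tau)^2$ in a uniform direction. Both ends lie in $\mathcal G$ with positive probability. By (6), the two means are then between $\tau/2$ and $2\tau$ apart. A point mass at their midpoint is an allowed $Q$ for both.

For $y\in\mathbb R^d$, let $\mathcal G_y=\{x\in\mathcal G:\|F(x)-y\|\le2\tau\}$, and let $\mathcal U_y$ be its open $2$-neighborhood in $\mathcal M$.

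**Lemma C.2.** *Every component of $\mathcal U_y$ lifts to $\mathbb H^k$.*

*Proof.* Each component contains some $x\in\mathcal G_y$. Every $z\in\mathcal U_y$ satisfies $\|F(x)-F(z)\|\le4\tau+7<\sqrt R-3$. By (6), $\mathcal U_y$ misses the sphere of radius $R$ about $x$. So the component lies inside an embedded hyperbolic ball. ∎

### C.3 Lower bound

The score of $P_x$ with respect to $x$ has a uniformly distributed direction and length $k\sinh t/\varphi$. Put $\mathcal I=\mathbb E[\sinh^2t/\varphi^2]$, which is finite. The identities $\int\Delta(\varphi^k)=0$ and $\Delta\cosh t=k\cosh t$ give
$$(k-1)\,\mathcal I=k\,\mathbb E[\cosh t/\varphi]\le k(1+2\sqrt{\mathcal I}),$$
where we used $\cosh t\le\varphi+2\sinh t$. Thus $\mathcal I\le16$, and the score has covariance at most $16k\,I$.

Suppose $M$ has error $\tau$. Round its output to a countable grid, moving it by at most $1$. Let $q_y(x)$ be the probability of output $y$ under $P_x$. By (1) and Lemma 3.1, every $x\in\mathcal M$ satisfies
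$$\sum_y|\nabla q_y(x)|\le16\sqrt k\,n\varepsilon.$$

Every compactly supported Lipschitz $f\ge0$ on $\mathbb H^k$ satisfies $\int|\nabla f|\ge(k-1)\int f$. This follows by integrating by parts against a Busemann function, which has unit gradient and Laplacian $k-1$.

Let $\chi_y=(1-\operatorname{dist}(\cdot,\mathcal G_y))_+$, with $\chi_y=0$ if $\mathcal G_y$ is empty. By Lemma C.2, the inequality applies to $\chi_yq_y$ on each component of $\mathcal U_y$. With normalized volume on $\mathcal M$, this gives
$$(k-1)\int\chi_yq_y\le\int q_y+\int|\nabla q_y|.$$
If $x\in\mathcal G$ and $M$ succeeds with output $y$, then $x\in\mathcal G_y$. Summing over $y$ therefore yields $0.81(k-1)\le1+16\sqrt k\,n\varepsilon$. This proves part 2.

### C.4 Upper bound

Write $\mathbb H^k=\{(w,h):w\in\mathbb R^{k-1},\ h>0\}$ with metric $(|dw|^2+dh^2)/h^2$. Cut $\log h$ into intervals of length $200$ with a uniformly random offset. In a layer whose top height is $h_1$, cut $w$ into randomly shifted cubes of side $1000kh_1$.

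A ball of radius $2$ centered at height $h$ has extent $4$ in $\log h$, and extent at most $8h$ in each coordinate of $w$. It is therefore cut with probability at most $0.03$. Each cell has diameter $O(\log k)$, because any two of its points are joined by a path of that length through height $k^2h_1$.

Let $y$ be the public sample. Fix a lift of each component of $\mathcal U_y$, and partition it as above. Label a private sample $F(z)$ by the component and the cell that contain $z$. Samples outside $F(\mathcal U_y)$ get a default label. Apply Lemma A.1 with $n=2\kappa$ to the label of the first record in a subset. Output $F(z_0)$ for a fixed point $z_0$ with the released label. This algorithm is $(\varepsilon,\delta)$-DP.

Let $P=P_x$. Then $\|y-F(x)\|\le\alpha+\tau+7\le2\tau$, so the open ball of radius $2$ about $x$ lies in $\mathcal U_y$. This ball contains the preimages of all the private samples. With probability at least $0.96$, it is uncut and its label is released. In that case $\operatorname{dist}(x,z_0)=O(\log k)$, and (6) bounds the error by $O(\sqrt{\log k})\le\alpha$. This proves part 3. ∎

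## Appendix D: Proofs for Linear Regression

**Star-shaped sets.** Subtracting $\langle x,\beta_0\rangle$ from each label translates the parameter by $-\beta_0$. Replacing $y$ by $y/\lambda+N(0,1-\lambda^{-2})$ divides the parameter by $\lambda$. The proof of Theorem 4.1 applies with these two operations.

**Lower bounds.** Part 1 of Theorem 4.2 is unchanged. For part 2, the score is $(y-\langle x,\beta_P\rangle)x$, which has covariance $I_d$. Section B.2 applies with this score in place of $X-\mu_P$.

**Upper bound.** With probability $0.99$, least squares on $O(d/\tau^2)$ public samples returns $\beta_0$ with $\|\beta_0-\beta_P\|\le2\tau\le1$. For a private sample, let $\xi=y-\langle x,\beta_0\rangle$. The pair $(x,\xi)$ is a centered Gaussian with $\operatorname{Cov}(x,\xi)=\beta_P-\beta_0$ and $\operatorname{Var}\xi\le2$.

Tilting its law by $e^{c\xi}$ changes the mean and preserves the covariance. Under the tilted law,
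$$\beta_0+x/c\sim N(\beta_P,\ c^{-2}I_d).$$

Split the private data into $n'$ batches of $C\log n'$ samples, and put $c=1/(C\sqrt{\log n'})$. Accept each sample with probability $\min(1,e^{c\xi-1})$. Each batch outputs $\beta_0+x/c$ for its first accepted sample, or $\beta_0$ if there is none.

The acceptance rate is at least $1/(2e)$, so with probability $0.99$ every batch has an accepted sample. The law of an accepted sample dominates the tilted law on $\{\xi\le1/c\}$. Their total variation distance is therefore at most the tilted probability that $\xi>1/c$, which is at most
$$\exp\big(-(1/c-2c)^2/4\big)\le\frac1{100n'}.$$

Run the algorithm of Section B.3 on the $n'$ outputs with warm start $\beta_0$. After rescaling, the noise level $1/c$ replaces $s$ by $cs$ in (4), which costs only logarithmic factors. Each private record affects one output, so privacy is preserved. The total failure probability is at most $0.08$. ∎
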